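# Networks Resilient to Outliers: Worst-Case Dimension of Stable, Tame Distributed Median Solvers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network is resilient to $f$ outliers if its outputs converge to a value between the $(f+1)$th smallest and the $(f+1)$th largest of its $N$ inputs. The largest possible $f$ gives the median. We ask how many states this requires. We consider discrete-time, time-invariant networks with continuous and tame (for instance, semialgebraic) maps. They must converge from every initial condition, and their equilibria must not jump when the inputs are perturbed, which holds under global asymptotic stability. When $f$ is at least a fixed fraction of $N$, we show that such a network on the path has dimension $\Omega\big(N\log^2N\,\log\frac{2N}{N-2f}\big)$. Conversely, given any connected graph and a spanning tree, we construct a globally Lipschitz and globally exponentially stable exact median solver of dimension $O(N\log^3N)$. In this class and on worst-case graphs, the optimal average number of states per agent is $\Theta(\log^3N)$ for the median, and $\Theta(\log^2N)$ for any fixed fraction of outliers in $(0,1/2)$. If the agents interact only through a sum, as in a blended dynamics, then in both cases this sum needs $\Omega(N)$ components.

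## I. Introduction

Consensus algorithms allow robots or sensors to agree on a summary of their data through local exchanges [1]. The usual summary is the average, which a single faulty sensor can move anywhere. The median does not have this weakness. Networks that agree on the median have therefore been developed [2], [3], with an application to state estimation under sensor attacks in [3].

These continuous-time networks rely on the signum function and chatter when discretized explicitly. Lee [4] proposed an implicit-explicit discretization of [3] and observed in simulation that the chattering disappears. His network has one state per agent, fewer than the two-layer algorithm of [5], but it reaches the median only approximately. The recent discrete-time framework [6] for the blended dynamics approach [7] is also approximate. Exact convergence is available with vanishing gains [8], or with ADMM [9], which is continuous and time-invariant and uses a fixed number of states per link.

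However, the multipliers of ADMM store the signs of the errors. The discontinuity has moved from the update map to the steady state, which jumps under arbitrarily small changes of the data. Copying all data to all agents avoids each of these defects, at the cost of $N$ states per agent. To our knowledge, the published literature does not determine the dimension that is really needed, or whether another robust statistic would be cheaper than the median.

In this paper we answer these questions for continuous, time-invariant, initialization-free networks that are tame and whose equilibria do not jump. These terms are defined in Section II. Outliers are in the data only, and all agents follow the protocol.

- On every connected graph with a given spanning tree, there is an exact median solver that sends $O(\log^3N)$ numbers over each tree link. It is globally exponentially stable, with constants independent of the data (Theorem 1).
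- On the path, tolerating $f\ge\alpha N$ outliers, for fixed $\alpha>0$, takes $\Omega\big(\log^2N\log\frac{2N}{N-2f}\big)$ states per agent on average, whichever statistic is computed (Theorem 2). This is sharp both for the median and for any fixed fraction of outliers below one half (Corollary 1).
- If the agents are coupled only through a sum, as under uniform diffusive coupling on the complete graph, then this sum needs at least $f^3/(16N^2)$ components (Theorem 3).

Several ingredients come from other fields. Bounding a dimension by pasting equilibria together goes back to the theory of message spaces [10]. Theorem 3 is a counterpart, for feedback systems, of the latent dimension bound for sum decompositions in [11]. We reduce Theorem 2 to a game that is a static form of the controller problem of [12], which was related to online labeling in [13]. Our strategy for this game adapts the adversary of Bulánek, Koucký and Saks [14], who build on work of Dietz, Seiferas and Zhang. The constructions use the merge-and-prune summaries of [15] on a geometric grid, as in relative-error summaries [16]. What we add is the passage from state dimension to the cost of an online game, and a continuous feedback that extracts the exact median from a single approximate summary on each side of it.

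Section II describes the class of networks and the summaries. Section III presents the median solver and proves its stability. Section IV gives the lower bounds, and Section V concludes. The analysis of the game is in the Appendix.

## II. Networks resilient to outliers

Let $\mathcal N=\{1,\dots,N\}$, $N\ge3$, be the agents of an undirected connected graph, and let $\mathcal N_i$ be the neighbors of agent $i$. Agent $i$ holds a datum $o_i\in\mathbb R$ and runs

$$x_i[n+1]=F_i\big(x_i[n],(x_j[n])_{j\in\mathcal N_i},o_i\big),\qquad y_i[n]=Y_i(x_i[n]),\tag{1}$$

where $x_i\in\mathbb R^{p_i}$. The maps $F_i,Y_i$ are continuous and may be designed with full knowledge of the graph. The *dimension* of the network is $p=\sum_ip_i$.

Let $o_1^s\le\dots\le o_N^s$ be the sorted data, and let $f<N/2$ be a nonnegative integer. We call (1) *$f$-resilient* if, for every $o$ and every $x[0]$, the state converges and the outputs have a common limit in

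$$[o^s_{f+1},\,o^s_{N-f}].$$

This interval consists of the numbers that stay within the range of the remaining data, whichever $f$ data are discarded. For $f=\lceil N/2\rceil-1$ it is the median set $\mathcal M_{\mathcal O}$ of [4], and we then speak of a *median solver*.

We call the network *jump-free* if, whenever $x$ is an equilibrium for $o$ and $o^t\to o$, there are equilibria $x^t$ for $o^t$ with $x^t\to x$. To see what this excludes, apply a primal-dual method to $\min_y\sum_i|o_i-y|$ on a three-agent path with $o=(\tau,0,-\tau)$. The multiplier of the first link settles at $1$ or $-1$ according to the sign of $\tau\ne0$, however small $\tau$ is.

**Proposition 1.** An $f$-resilient network is jump-free under either of the following conditions.

(a) For each $o$, it has a globally asymptotically stable equilibrium.

(b) Its state converges uniformly over bounded sets of $(o,x[0])$.

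*Proof.* (a) Fix $o$, its equilibrium $x^*$, and $\epsilon>0$. Choose a closed ball $\mathcal B$ about $x^*$ from which all solutions remain within $\epsilon/2$ of $x^*$. Compact sets are attracted uniformly, so some $n_0\ge1$ iterations map $\mathcal B$ into its interior. For $o'$ near $o$, by continuity, $n_0$ iterations still map $\mathcal B$ into itself, with all intermediate iterates within $\epsilon$ of $x^*$. The solution for $o'$ that starts at $x^*$ thus converges to an equilibrium within $\epsilon$ of $x^*$.

(b) The limit of the state is continuous in $(o,x[0])$. Take $x[0]=x$. ∎

Finally, the network is *tame* if all its maps are definable in one o-minimal expansion of the real field [17]. This includes semialgebraic maps and all maps built from finitely many arithmetic operations, comparisons, exponentials and logarithms [18].

### Summaries along a tour

Fix a spanning tree and its depth-first tour $v_0,v_1,\dots,v_P=v_0$, where $P=2(N-1)$. For each $\ell=0,\dots,P-1$, agent $v_\ell$ holds a register $X_\ell$. It computes $X_\ell[n+1]$ from its datum and $X_{\ell-1}[n]$, with indices taken modulo $P$. In effect, $P$ independent packets circulate. Each agent contributes to a packet at its first position in the tour. At position $0$, agent $v_0$ closes the arriving packet and opens a new one.

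Next, take a binary tree of height $H=\lceil\log_2N\rceil$ whose leaves are the agents in order of first visit. Let $n_v$ be the number of leaves under a node $v$. For $\lambda>1$ and $K\in\mathbb N$, put

$$\Sigma=\{\lambda^a-1:\ a=1,\dots,K\}.$$

A *list* at $v$ is a function $q_v:n_v\Sigma\to\mathbb R$, extended by $q_v(0)=+\infty$. Given lists at the leaves, define the list of a node with children $v',v''$ by

$$q_v(s)=\max_{s'+s''\ge s}\ \min\{q_{v'}(s'),q_{v''}(s'')\}.\tag{2}$$

A packet carries only the lists of the maximal subtrees whose leaves have all been visited. There are at most $H$ of these. Hence $HK$ numbers per register suffice to deliver the root list $q$ to $v_0$.

Let $W_v(\theta)=\max\{s\in n_v\Sigma\cup\{0\}:q_v(s)\ge\theta\}$, and write $W$ for this function at the root. By (2), $q_v(s)\ge\theta$ if and only if $W_{v'}(\theta)+W_{v''}(\theta)\ge s$. So $W_v$ is $W_{v'}+W_{v''}$ rounded down to the grid, and $W_v+n_v\ge(W_{v'}+W_{v''}+n_v)/\lambda$. By induction,

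$$\lambda^{-H}\Big(N+\sum_{i}W_i(\theta)\Big)-N\ \le\ W(\theta)\ \le\ \sum_iW_i(\theta).\tag{3}$$

This already handles a fixed fraction of outliers, essentially by the method of [15].

**Proposition 2.** On every connected graph there is a piecewise linear $f$-resilient network of dimension $O\big(\frac{N^2\log^2N}{N-2f}\big)$ that reaches a globally asymptotically stable equilibrium within $4N$ steps.

*Proof.* Take $K=\lceil4HN/(N-2f)\rceil$, $\lambda=2^{1/K}$ and $q_i\equiv o_i$. Agent $v_0$ computes $y=\max\{q(s):s\ge N/2\}$, and the new packet carries $y$ to all agents. After $2P$ steps the state is constant and independent of $x[0]$. With continuity, this gives global asymptotic stability.

Let $c(\theta)=\#\{i:o_i\ge\theta\}$. Since $1-\lambda^{-H}\le H/K$, (3) gives $c-(N-2f)/2\le W\le c$. Thus $c(y)\ge N/2>f$. For $\theta>y$ we have $W(\theta)<N/2$, so $c(\theta)<N-f$. Hence $y\in[o^s_{f+1},o^s_{N-f}]$. ∎

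For the median, this bound is worse than copying all the data. The next section uses feedback to remove the factor $N/(N-2f)$ at logarithmic cost.

## III. Exact discrete-time median solver

We assume that $N=2r-1$ is odd and denote the median by $m$. For even $N$, one agent other than $v_0$ only relays the packets, since the median of the other data lies in $\mathcal M_{\mathcal O}$.

The solver moves an estimate $u$ toward $m$. For this it needs a lower estimate of $(m-u)_+$, which is the $r$th largest of the numbers $(o_i-u)_+$. Here $a_+=\max\{a,0\}$. Our summary counts only to a fixed relative accuracy. We therefore keep $O(\log N)$ thresholds, count the data above each of them by a plain sum, and give geometrically larger weights to the data below them.

### A. One-sided estimator

Let

$$J=\lceil\log_2(r+1)\rceil,\qquad k_j=r+1-2^{J-j},\qquad \mu=1-\frac1{4J},$$

so that $k_0\le0<k_1<\dots<k_J=r$. For the summary, take

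$$\lambda=1+\frac1{22(H+2)},\qquad K=\lceil\log_\lambda4^{J+1}\rceil=O(\log^2N).$$

Let $\chi(a)=\min\{a_+,1\}$, and for $\theta\ge0$ define

$$\psi(\theta,T)=\chi\Big(\frac{T-\theta}{(1-\mu)T}\Big)\ \ (T>0),\qquad\psi(\theta,0)=0.$$

For $T>0$, this ramp equals $1$ when $\theta\le\mu T$ and $0$ when $\theta\ge T$.

The estimator takes values $z\in\mathbb R^N_{\ge0}$ and thresholds $T_1,\dots,T_{J-1}\ge0$. We write $z_{(k)}$ for the $k$th largest value. Define the weights and counts

$$\omega_i=4+\sum_{l=1}^{J-1}4^{l+1}\psi(z_i,\mu T_l),\qquad S_l=\sum_{i}\big(1-\psi(z_i,\mu T_l)\big),$$

and the leaf lists

$$q_i(\lambda^a-1)=z_i\,\chi\Big(\frac{\lambda^{-a}(\omega_i+1)-1}{\lambda-1}\Big).\tag{4}$$

The entry (4) equals $z_i$ if $\lambda^{a+1}\le\omega_i+1$, and it vanishes if $\lambda^a\ge\omega_i+1$. Also $\lambda^2<\omega_i+1\le\lambda^K$. Hence $\lambda^{-2}(\omega_i+1)\le W_i(\theta)+1\le\omega_i+1$ for $0<\theta\le z_i$, while $W_i(\theta)=0$ for $\theta>z_i$. Since $\lambda^{-H-2}\ge21/22$, (3) yields, for $\theta>0$,

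$$\frac{21\,\Omega(\theta)-N}{22}\le W(\theta)\le\Omega(\theta),\qquad\Omega(\theta):=\sum_{i:\,z_i\ge\theta}\omega_i.\tag{5}$$

Now put

$$\Phi(\theta,k)=4k+\sum_{l=1}^{J-1}4^{l+1}\psi(\theta,T_l)\,(k-S_l)_+,$$

and define, for $j=1,\dots,J$,

$$G_j(z,T)=\max\Big\{\max_{s\in N\Sigma}\mu\,q(s)\,\chi\big(s-\Phi(q(s),k_j-1)\big),\ \max_{1\le l<J}\mu^2T_l\,\chi\big(2(S_l-k_j+1)\big)\Big\}.\tag{6}$$

By construction, $G_1\ge\dots\ge G_J\ge0$.

**Lemma 1.** For $1\le j\le J$, the following hold.

(i) $G_j(z,T)\le z_{(k_j)}$.

(ii) If $T_l\le z_{(k_l)}$ for all $1\le l<J$, then $G_j(z,T)\ge\mu^2\min\{z_{(r)},T_{j-1}\}$, where $T_0=\infty$.

(iii) Let $j<J$, $\tau=\max_{l\ge j}T_l$ and $T'=(T_1,\dots,T_{j-1},0,\dots,0)$. Then $G_j(z,T)$ and $G_j(z,T')$ are either equal or both at most $\mu\tau$.

*Proof.* Write $k=k_j$ and $c(\theta)=\#\{i:z_i\ge\theta\}$. The shape of the ramp gives

$$c(\mu T_l)\le S_l\le c(\mu^2T_l).\tag{7}$$

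(i) If a term of the second kind in (6) is positive, then $S_l>k-1$, and (7) gives $\mu^2T_l\le z_{(k)}$.

For a term of the first kind, let $\theta=q(s)$ and suppose that $\mu\theta>z_{(k)}$, so that $c(\mu\theta)\le k-1$. We show that the term vanishes. If $\theta\ge\mu T_l$, then threshold $l$ contributes nothing to $\Omega(\theta)$. If $\theta<\mu T_l$, then $\psi(\theta,T_l)=1$, and the values below $\mu\theta$ contribute nothing to $S_l$. In that case

$$\sum_{z_i\ge\theta}\psi(z_i,\mu T_l)\le\sum_{z_i\ge\mu\theta}\psi(z_i,\mu T_l)=c(\mu\theta)-S_l\le(k-1-S_l)_+.$$

Therefore $s\le W(\theta)\le\Omega(\theta)\le\Phi(\theta,k-1)$, as required.

(ii) We may assume that $e:=z_{(r)}>0$. Set $S_0=0$. If $S_{j-1}\ge k-\frac12$, then $j\ge2$, and the term $l=j-1$ in (6) equals $\mu^2T_{j-1}$.

Suppose instead that $S_{j-1}<k-\frac12$, and let

$$\bar\Phi(x)=\sum_{l=0}^{J-1}4^{l+1}(x-S_l)_+,\qquad A=2^{J+j+2}\ge\max\{4N,16\}.$$

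The hypothesis and (7) give $S_l\ge k_l$ for $0\le l<J$. Hence

$$\bar\Phi(k-1)\le\sum_{l<j}4^{l+1}2^{J-l}\le A.$$

The term $l=j-1$ alone gives

$$\bar\Phi(r)-\bar\Phi(k-1)\ge4^j\big(r-k+\tfrac12\big)\ge A/8.$$

Moreover $\sum_{z_i\ge e}\psi(z_i,\mu T_l)\ge(r-S_l)_+$, so $\Omega(e)\ge\bar\Phi(r)$. By (5),

$$W(e)\ge\bar\Phi(k-1)+\frac A8-\frac1{22}\Big(\frac{9A}8+\frac A4\Big)\ge\bar\Phi(k-1)+1.$$

The grid point $s=W(e)$ has $q(s)\ge e$. Since $\Phi(\cdot,k-1)\le\bar\Phi(k-1)$, its term in (6) is at least $\mu e$.

(iii) Replacing $T$ by $T'$ changes only the leaf lists with $z_i\le\tau$, and their entries are at most $\tau$ in both cases. The map $\max\{\cdot,\tau\}$ commutes with (2), so $\max\{q(s),\tau\}$ is unchanged. If $q(s)>\tau$, then $\psi(q(s),T_l)=0$ for $l\ge j$, and the term of $s$ in (6) is unchanged. So are the terms of the second kind with $l<j$. All remaining terms are at most $\mu\tau$. ∎

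### B. The network

A packet carries $\xi=(u,b^+,b^-)$, where $u\in\mathbb R$ and $b^\pm\in\mathbb R^{J-1}$. During one tour it evaluates two copies of the estimator, with

$$z_i^\pm=\big(\pm(o_i-u)\big)_+,\qquad T_l^\pm=\big(\pm(b_l^\pm-u)\big)_+.$$

For each sign, the packet accumulates the lists and the scaled counts $V_l=T_lS_l$. Agent $v_0$ then opens the next packet with

$$\begin{aligned}u&\leftarrow u+G_J(z^+,T^+)-G_J(z^-,T^-),\\ b_j^\pm&\leftarrow u\pm G_j(z^\pm,T^\pm),\qquad 1\le j<J,\end{aligned}\tag{8}$$

where the right-hand sides use the old $\xi$. Each agent outputs the component $u$ of its first register.

To define (6) for arbitrary register contents, $v_0$ replaces $q(s)$ by $q(s)_+$ and reads $S_l=N\chi(V_l/(NT_l))$. When $T_l=0$, the value of $S_l$ does not affect (6).

**Theorem 1.** On every connected graph with a given spanning tree, this network is a median solver with semialgebraic, globally Lipschitz maps. Each register has dimension $O(\log^3N)$, so that $p=O(N\log^3N)$. For every $o$, it has an equilibrium $x^*$ such that

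$$\|x[n]-x^*\|\le C\exp\Big(-\frac{c\,n}{N\log N}\Big)\|x[0]-x^*\|\tag{9}$$

for all $x[0]$ and $n$. Here $c>0$ is absolute, and $C$ depends only on $N$.

*Proof.* A register holds $2HK+O(J)$ numbers, and all the maps are semialgebraic.

The only expressions that are not piecewise linear are (4) and the terms of the first kind in (6). Each has the form $\theta Q$, with $\theta=z_i$ or $\theta=q(s)_+$. Here $Q$ is a bounded Lipschitz function of the quantities $\psi(\theta,\mu T_l)$ or $\psi(\theta,T_l)(k-S_l)_+$. These quantities vanish unless $\theta<T_l$, and there their gradients in $(\theta,T_l,V_l)$ are $O(1/T_l)$. Thus, on $\theta>0$, the product $\theta Q$ is locally Lipschitz with bounded gradient. It tends to zero with $\theta$, so it is globally Lipschitz.

We now follow one packet. Let $\xi_t$ be the $t$th iterate of (8), and let $e_t=|u_t-m|$.

*Step 1: the estimate.* By symmetry, assume $u_0\le m$. Since $z^\pm_{(r)}=(\pm(m-u))_+$, Lemma 1(i) gives $u_t\le u_{t+1}\le m$. It also shows that $b^+_{l,t+1}$ is at most the $k_l$th largest datum. Hence the hypothesis of Lemma 1(ii) holds for the sign $+$ at every $t\ge1$.

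Write $b^+_{J,t}=u_t$ and $b^+_{0,t}=\infty$. For $t\ge1$ and $1\le j\le J$, we obtain

$$b^+_{j,t+1}\ge u_t+\mu^2\min\{e_t,T^+_{j-1,t}\}\ge\min\{m,b^+_{j-1,t}\}-2(1-\mu)e_t.$$

Apply this with $j=1,\dots,J$ at consecutive times. As $e_t$ is nonincreasing, $u_{t+J}\ge m-2J(1-\mu)e_t$. That is,

$$e_{t+J}\le e_t/2,\qquad t\ge1.\tag{10}$$

*Step 2: the thresholds.* Fix either sign and omit it from the notation. Let $z^*$ be the value of $z$ at $u=m$, and define recursively

$$T_j^*=G_j\big(z^*,(T_1^*,\dots,T_{j-1}^*,0,\dots,0)\big).$$

Let $\xi^*$ have components $u=m$ and $b_j^\pm=m\pm T_j^{*\pm}$.

Put $\gamma=1-1/(8J)$. Call a sequence *decaying* if it is bounded for $t\ge1$ by $C\gamma^t\|\xi_1-\xi^*\|$, with $C$ depending only on $N$. By (10), $e_t$ is decaying. We show by induction on $j$ that $|T_{j,t}-T_j^*|$ is decaying.

Let $g_t=G_j(z_t,T_t)$, and let $\hat g_t$ be the same quantity with the thresholds of index at least $j$ set to zero. By the Lipschitz property and the induction hypothesis, $\eta_t=|\hat g_t-T_j^*|$ is decaying. By (8),

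$$|T_{j,t+1}-g_t|\le|u_{t+1}-u_t|\le e_t.$$

For $t\ge1$, the thresholds are nonincreasing in their index, because the $G_l$ are. By Lemma 1(iii), either $g_t=\hat g_t$, or both are at most $\mu T_{j,t}$.

Let $\delta_t=(T_{j,t}-T_j^*)_+$. In both cases $g_t-T_j^*\le\mu\delta_t+\eta_t$, so

$$\delta_{t+1}\le\mu\delta_t+\eta_t+e_t.$$

Since $\mu<\gamma$, the sequence $\delta_t$ is decaying. In the second case we also have $T_j^*\le\mu(T_j^*+\delta_t)+\eta_t$. Together with $g_t\ge0$, this shows that in both cases

$$|g_t-T_j^*|\le\frac{\delta_t+\eta_t}{1-\mu}.$$

This completes the induction. By (8), $\|\xi_t-\xi^*\|$ is decaying, and by continuity $\xi^*$ is a fixed point of (8).

*Step 3: the registers.* Let $\xi[n]$ be the component $\xi$ of $X_0[n]$. For $n\ge1$, the value $\xi[n+P]$ is obtained from $\xi[n]$ by (8). For $n\ge P$, each $X_\ell[n]$ is a Lipschitz function of $\xi[n-\ell]$ and $o$. Thus $\xi^*$ determines an equilibrium $x^*$, at which all outputs equal $m$. The first $2P$ steps increase $\|x-x^*\|$ by at most a factor depending on $N$. Therefore $\|x[n]-x^*\|\le C\gamma^{n/P}\|x[0]-x^*\|$, which is (9). ∎

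## IV. Lower bounds on the dimension

In this section, the network is tame, jump-free and $f$-resilient. We use only nonnegative data, and we call agent $i$ *marked* if $o_i>0$. Resilience has two consequences.

- **(R1)** If at most $f$ agents are marked, then all outputs are zero at every equilibrium.
- **(R2)** If an output is zero at some equilibrium, then at most $N-f-1$ agents are marked.

Let $\mathcal E$ be the set of pairs $(o,x)$ such that $o\ge0$, at most $f$ agents are marked, and $x$ is an equilibrium for $o$. Each such equilibrium acts as a certificate that not too many agents are marked. We will show that each revision of this certificate across a cut uses up one dimension of the variables shared across that cut.

We need the following facts about tame, that is, definable, sets. They are closed under Boolean operations and projections. Moreover:

- **(T1)** Given finitely many tame subsets of $\mathbb R^k$, there is a finite partition of $\mathbb R^k$ into tame strata such that each given set is a union of strata, and $Z\cap\overline{Z'}\ne\emptyset$ implies $Z\subset\overline{Z'}$ for any strata $Z,Z'$ [17, Ch. 4, (1.13)].
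- **(T2)** A nonempty tame set $Z$ satisfies $\dim(\overline Z\setminus Z)<\dim Z=\dim\overline Z$ [17, Ch. 4, (1.8)].

**Lemma 2.** Let $\pi_a:\mathbb R^{N+p}\to\mathbb R^{d_a}$ be finitely many continuous tame maps. For each $a$, let $\beta_a:\mathcal E\to\{0,\dots,N\}$ be a tame function that depends only on $\pi_a(o,x)$. Then one can assign to every sequence $(i_1,\dots,i_t)$ of distinct agents, $0\le t\le f$, a point of $\mathcal E$ whose marked agents are exactly $i_1,\dots,i_t$, with the following property. Along the prefixes of any sequence, $\beta_a$ changes at most $d_a$ times.

*Proof.* By (T1), stratify $\mathcal E$ so that the marked set and all the $\beta_a$ are constant on each stratum. It suffices to assign a stratum to each sequence. To the empty sequence, assign any stratum with $o=0$. One exists because solutions converge.

Suppose that $Z$ has been assigned and that agent $i$ is appended. Take $(o,x)\in Z$ and raise $o_i$ from $0$ to $\tau>0$. Since the network is jump-free, there are equilibria for these data that tend to $x$ along a sequence $\tau\to0$. Infinitely many of the resulting points lie in one stratum $Z'$, which we assign to the longer sequence.

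By (T1), $Z\subset\overline{Z'}$, so $\pi_aZ\subset\overline{\pi_aZ'}$. By (T2), $\dim\pi_aZ\le\dim\pi_aZ'$. If $\beta_a$ differs on $Z$ and $Z'$, then the two images are disjoint, and (T2) makes the inequality strict. All these dimensions lie between $0$ and $d_a$. ∎

### A. Arbitrary coupling on the path

Consider the following game on the path $1,\dots,N$. Given a marked set $\mathcal S$, a *budget* is a sequence of integers $\beta_0,\dots,\beta_N$ with

$$\beta_0=0,\qquad\beta_N=N-f-1,\qquad\beta_i\ge\beta_{i-1}+\mathbf 1[i\in\mathcal S].\tag{11}$$

Initially $\mathcal S=\emptyset$, and a player announces a budget. An adversary then marks up to $f$ distinct agents, one at a time. After each mark the player announces a new budget and pays one unit for each $\beta_i$ that has changed.

**Lemma 3.** For each $\alpha\in(0,1/2)$, there are $c_\alpha>0$ and $N_\alpha$ such that, if $N\ge N_\alpha$ and $\alpha N\le f<N/2$, the adversary can force a total payment of at least

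$$2c_\alpha N\log^2N\,\log\frac{2N}{N-2f}.$$

The proof is given in the Appendix.

**Theorem 2.** Let $\alpha\in(0,1/2)$, $N\ge N_\alpha$ and $\alpha N\le f<N/2$. Every tame, jump-free, $f$-resilient network (1) on the path satisfies

$$p\ge c_\alpha N\log^2N\,\log\frac{2N}{N-2f}.$$

*Proof.* For $1\le i<N$, let $\pi_i(o,x)=(x_i,x_{i+1})$. Given $(o,x)\in\mathcal E$, consider all data $o'_1,\dots,o'_i\ge0$ and states $x'_1,\dots,x'_{i+1}$ such that

- $(x'_i,x'_{i+1})=(x_i,x_{i+1})$;
- the equilibrium equations of agents $1,\dots,i$ hold;
- $Y_1(x'_1)=0$.

By (R1), the point $(o,x)$ itself supplies one such choice. Let $\beta_i$ be the largest number of positive entries of $o'$ among all these choices. This is a tame function that depends only on $\pi_i(o,x)$.

Set $\beta_0=0$ and $\beta_N=N-f-1$. We check (11). The case $i=1$ is clear. For $1<i<N$, take a maximizing choice for $i-1$ and append $o_i$ and $x_{i+1}$. The equation of agent $i$ involves only $x_{i-1},x_i,x_{i+1}$ and $o_i$, so it holds. Hence $\beta_i\ge\beta_{i-1}+\mathbf 1[o_i>0]$. For $i=N$, appending $o_N$ gives an equilibrium of the whole network with a zero output. By (R2), $\beta_{N-1}+\mathbf 1[o_N>0]\le N-f-1$.

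Lemma 2 now gives the player a strategy whose total payment is at most $\sum_{i<N}(p_i+p_{i+1})\le2p$. Lemma 3 completes the proof. ∎

Combining Theorems 1 and 2 with Propositions 1 and 2 gives the following.

**Corollary 1.** Fix $\alpha\in(0,1/4)$. Consider the least dimension of a tame, jump-free, $f$-resilient network (1), maximized over connected graphs on $N$ agents. As $N\to\infty$, it is

$$\begin{cases}\Theta(N\log^3N),&\text{if }1\le N-2f\le N^{1-\alpha},\text{ in particular for the median},\\ \Theta(N\log^2N),&\text{if }\alpha N\le f\le(\tfrac12-\alpha)N.\end{cases}$$

Both orders are attained on the path. They are unchanged if a globally asymptotically stable equilibrium is required for every $o$.

In particular, consider any tame median solver with a bounded number of states per agent on a sufficiently long path. By Proposition 1, it fails to be globally asymptotically stable for some data. Also, for some fixed tolerance, the settling time of its state is unbounded over a bounded set of data and initial conditions.

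### B. Coupling through a sum

We now explain why Section III does not use diffusive coupling. Consider networks of the form

$$x_i[n+1]=F_i(x_i[n],s[n],o_i),\qquad s[n]=\sum_{j\in\mathcal N}g_j(x_j[n])\in\mathbb R^d,\tag{12}$$

with outputs $Y_i(x_i)$. All maps are continuous and tame, and the private states may have any dimension.

Uniform diffusive coupling on the complete graph has this form, because $\sum_j(g_j(x_j)-g_i(x_i))=s-Ng_i(x_i)$. So does a discretized blended dynamics $s[n+1]=s[n]+\sum_i\varphi_i(s[n],o_i)$. For the latter, take $x_i[n+1]=s[n]/N+\varphi_i(s[n],o_i)$ and add a private state that stores the output.

**Theorem 3.** If the network (12) is jump-free and $f$-resilient, then

$$d\ge\frac{f^3}{16N^2}.$$

*Proof.* For each $A\subset\mathcal N$, let $\pi_A=(s,s_A)\in\mathbb R^{2d}$, where $s_A=\sum_{j\in A}g_j(x_j)$. On $\mathcal E$, let $\beta_A$ be the largest number of positive entries of $(o'_i)_{i\in A}\ge0$ for which there are states with

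$$x'_i=F_i(x'_i,s,o'_i),\quad Y_i(x'_i)=0\quad(i\in A),\qquad\sum_{i\in A}g_i(x'_i)=s_A.$$

Appending one agent, as in the proof of Theorem 2, and using (R2), we obtain

$$\beta_\emptyset=0,\qquad\beta_{\mathcal N}\le N-f-1,\qquad\beta_{A\cup\{i\}}\ge\beta_A+\mathbf 1[o_i>0]\quad(i\notin A).$$

Use the assignment of Lemma 2, and choose each new mark as follows. Order the agents uniformly at random, and let $A_i$ be the set of predecessors of $i$. The $N$ increments $\beta_{A_i\cup\{i\}}-\beta_{A_i}$ are nonnegative integers with sum at most $N-f-1$. More than $f$ of them therefore vanish, and these belong to unmarked agents. So some unmarked agent $i$ has zero increment with probability at least $f/N$. Mark this agent. For each $A\not\ni i$ whose increment was zero, at least one of $\beta_A$ and $\beta_{A\cup\{i\}}$ must change.

Give each set the weight $w(A)=|A|!\,(N-|A|)!/(N+1)!$. These weights sum to one. For $i\notin A$ and $a=|A|$,

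$$\min\{w(A),w(A\cup\{i\})\}=\Pr(A_i=A)\,\frac{\min\{N-a,\,a+1\}}{N+1}.$$

Since $|A_i|$ is uniform on $\{0,\dots,N-1\}$, the last numerator is at most $f/4$ with probability at most $f/(2N)$. Otherwise the fraction is at least $(f+1)/(4(N+1))\ge f/(4N)$. The pairs $\{A,A\cup\{i\}\}$ are disjoint. Hence the sets $A$ for which $\beta_A$ changes have total weight at least $f^2/(8N^2)$.

After $f$ marks, some $\beta_A$ has changed at least $f^3/(8N^2)$ times. By Lemma 2, this number is at most $2d$. ∎

## V. Conclusion

For continuous, tame and jump-free networks, we have determined the worst-case dimension of exact resilience to outliers in its two main cases. A fixed fraction of outliers costs $\Theta(\log^2N)$ states per agent on average, and the median costs $\Theta(\log^3N)$. Within the same class, a blended dynamics needs dimension linear in $N$. The discontinuity in the scalar blended dynamics behind [3], [4] therefore cannot be traded for a few additional states.

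Some questions remain. When $N/(N-2f)$ tends to infinity more slowly than any power of $N$, our upper and lower bounds do not meet. We do not know whether tameness can be dropped from the lower bounds. Finally, our solver uses the value of $N$ and a fixed spanning tree, and we have not optimized the constant $C$ in (9).

## Appendix: Strategy of the adversary in Lemma 3

As in [14], the adversary keeps a chain of nested intervals chosen by a potential, plays in the innermost one, and repeats this over several phases. Throughout, $N$ is large in terms of $\alpha$.

Call $\beta_i-\beta_{i-1}-\mathbf 1[i\in\mathcal S]\ge0$ the *slack* of agent $i$. The total slack is $R=N-f-1-|\mathcal S|$. We prove the following statement.

> **One phase.** Suppose that $R\ge\sqrt N$ and that $\tau=\lfloor\alpha R\rfloor$ further marks are allowed. With these marks, the adversary can force a payment of at least $c'_\alpha N\log^2N$, where $c'_\alpha>0$ depends only on $\alpha$.

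This implies Lemma 3. The first phase is allowed because $\alpha R\le f$. After $k$ phases, $R\ge(1-\alpha)^kN/4\ge2^{-k-2}N$. The limit of $f$ marks is respected as long as $R\ge N-2f-1$. With $L=\log_2\frac N{N-2f}\le\log_2N$, the number of phases is therefore at least $\max\{1,L/2-3\}\ge(L+1)/9$.

*Cells and potential.* At the start of the phase, divide the path into $M=N-|\mathcal S|\ge N/2$ consecutive cells, each containing exactly one unmarked agent. An *edge* is a boundary between cells. It *changes* when the corresponding $\beta_i$ changes, and we count only these changes. The two ends of the path never change. Intervals consist of cells, and $|I|$ is the number of cells in $I$. Put

$$\rho=\frac RM\le1-\alpha,\qquad h=\Big\lfloor\frac{\alpha\ln N}{160}\Big\rfloor,\qquad\kappa=\frac{\alpha\rho}{20h}.$$

Let the *load* $\nu(I)$ be the total slack in $I$ plus $1-\alpha/2$ for each cell of $I$ marked during this phase. While the two boundaries of $I$ do not change, $\nu(I)$ falls by $\alpha/2$ with each mark in $I$ and is otherwise constant. Define

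$$\phi(I)=\frac{\nu(I)}{|I|}+\kappa\ln\frac M{|I|}\ \ge0.$$

*The strategy.* Let $U_0$ be the whole path. At each level $\ell=1,\dots,h$, time is divided into *epochs*. When an epoch begins, choose an interval $B_\ell\subset U_{\ell-1}$ that minimizes $\phi$, and let $\phi_\ell$ be the minimum. Remove $\lfloor|B_\ell|/3\rfloor$ cells from each end of $B_\ell$ to obtain its core $C_\ell$.

During the epoch, let $U_\ell$ be the smallest interval containing $C_\ell$ whose two boundaries have not changed since the epoch began. This interval can only grow.

At each step, the adversary marks an unmarked cell of $U_h$. If, after the reply, $|U_\ell|>|B_\ell|/2$ for some $\ell$, take the least such $\ell$. End the epochs of levels $\ell,\dots,h$ and begin new ones in that order. The ended epoch of level $\ell$ is called *paid*.

We will see that every $B_\ell$ is large, so that $|C_\ell|\le|B_\ell|/2$. Also, an interval that contains $C_\ell$ and extends beyond $B_\ell$ covers more than half of $B_\ell$. Consequently, before every step,

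$$B_{\ell+1}\subset U_\ell\subset B_\ell,\qquad |B_\ell|/3\le|U_\ell|\le|B_\ell|/2.\tag{13}$$

*The potential along the chain.* When an epoch with interval $B=B_\ell$ begins, minimality gives, for every interval $I\subset B$,

$$\nu(I)\ge|I|\frac{\nu(B)}{|B|}-\kappa|I|\ln\frac{|B|}{|I|}\ge|I|\frac{\nu(B)}{|B|}-\frac{\kappa|B|}2.$$

The complement in $B$ of an interval $U\subset B$ consists of at most two intervals. Thus, at that time, $\nu(U)\le|U|\nu(B)/|B|+\kappa|B|$.

Let $a_\ell$ be the number of steps made so far in the current epoch of level $\ell$. All these marks lie in the current $U_\ell$, whose boundaries have not changed during the epoch. Using (13) and $3+\ln3<5$, we get

$$\phi(U_\ell)\le\phi_\ell+5\kappa-\frac{\alpha a_\ell}{2|B_\ell|}.\tag{14}$$

Apply (14) at the time when the current epoch of level $\ell+1$ began. This gives

$$\phi_{\ell+1}\le\phi_\ell+5\kappa-\frac{\alpha(a_\ell-a_{\ell+1})}{2|B_\ell|},\qquad\phi_1\le\rho.\tag{15}$$

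Hence every $\phi_\ell$, and also $\phi(U_h)$, is at most

$$\rho+5\kappa h=\rho(1+\alpha/4)<\min\{2\rho,\ 1-\alpha/2\}.$$

It follows that $\ln(M/|B_\ell|)\le2\rho/\kappa\le\frac14\ln N$, so $|B_\ell|\ge MN^{-1/4}$. This bound for level $\ell$ uses only the earlier levels, so it justifies (13) inductively. It also follows that $U_h$ contains an unmarked cell, since otherwise $\phi(U_h)\ge1-\alpha/2$. The strategy is therefore well defined.

*Total length of the intervals.* Put $a_{h+1}=0$. Summing (15), together with (14) for $\ell=h$, gives

$$\sum_{\ell=1}^h\frac{a_\ell-a_{\ell+1}}{|B_\ell|}\le\frac{4\rho}\alpha.$$

By (13), $\sum_{\ell\le k}1/|B_\ell|\le2/|B_k|$ for every $k$. Also $2/|B_h|\le2N^{1/4}/M\le\rho$. Writing $a_\ell=\sum_{k\ge\ell}(a_k-a_{k+1})$, we find that before every step

$$\sum_{\ell=1}^h\frac{a_\ell+1}{|B_\ell|}\le\frac{8\rho}\alpha+\rho\le\frac{9\rho}\alpha.\tag{16}$$

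For an epoch $E$ at any level, let $t_E$ be its number of steps and $B_E$ its interval. Summing (16) over the $\tau$ steps gives $\sum_Et_E^2/|B_E|\le18\rho\tau/\alpha$. On the other hand, $\sum_Et_E=h\tau$. By the Cauchy–Schwarz inequality and $\tau\ge\alpha R/2$,

$$\sum_E|B_E|\ge\frac{\alpha h^2\tau}{18\rho}\ge\frac{\alpha^2h^2}{36}M.$$

The epochs still open at the end of the phase contribute at most $2M$ to this sum. A paid epoch $E$ and the epochs that end with it contribute at most $2|B_E|$. Hence

$$\sum_{E\text{ paid}}|B_E|\ge\Big(\frac{\alpha^2h^2}{72}-1\Big)M.\tag{17}$$

*The payment.* When a paid epoch of level $\ell$ ends, $|U_\ell\cap B_\ell|>|B_\ell|/2$, while $|C_\ell|\le|B_\ell|/3+2$. At least $|B_\ell|/7$ edges are therefore interior to $U_\ell\cap B_\ell$ but not to $C_\ell$. By the minimality of $U_\ell$, each of them changed during the epoch. Charge the first such change of each edge to this epoch.

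Just before that change, the edge was interior to $B_\ell$ but not to $U_\ell$. By (13), a given edge at a given step has this property for at most one level. No change is thus charged twice.

The payment in the phase is therefore at least one seventh of the right-hand side of (17). Since $M\ge N/2$ and $h=\lfloor\alpha\ln N/160\rfloor$, this is at least $c'_\alpha N\log^2N$. ∎
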